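# Monotone Regression in Ultrahigh Dimension via Marginally Favored Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal statistics are normally used to decide which predictors to discard. We show that they can also decide how to smooth over the rest. Consider a bounded, coordinatewise monotone regression function of $p$ independent uniform predictors, with sub-Gaussian errors. No sparsity, smoothness or additivity is assumed. Over the functions whose marginal covariances are bounded by $w_1,\ldots,w_p$, where $\sum_j w_j\le1$, we determine the minimax $L^1$ risk up to universal constants for every $n\ge3$, $p$ and $w$. The rate solves an explicit entropy equation. It is attained with bandwidths inversely proportional to $w_j$, and infinite for the weakest predictors. Using sample covariances adds at most a constant factor and a term $n^{-\kappa}$ when $\log p\le n^\alpha$ and $\kappa<(1-\alpha)/2$.

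The $L^1$-optimal estimator is not computationally efficient. An explicit kernel smoother with the same bandwidths has nearly linear cost per prediction. It attains the minimax rate for squared loss when $\max_jw_j$ is bounded below and the rate is no faster than $\exp\{-O(\sqrt{\log n})\}$. For $w_j\propto j^{-a}$ with $a>1$ and $p\ge n$, the minimax risk has order $(\log n)^{-a}$, whereas local averages tuned by the true marginal regressions cannot beat $(\log n)^{1-a}$. The upper bounds extend to increasing functions under known, conditionally increasing designs.

*Keywords:* bandwidth, isotonic regression, minimax risk, variable screening

*2020 MSC:* 62G08, 62C20

## 1. Introduction

Regression problems with far more predictors than observations are common, and the form of the regression function is rarely known. Most nonparametric theory for this setting assumes that only a few predictors matter, or that they act in small groups (Yang and Tokdar, 2015). For general smooth functions, consistent selection already fails once the number of relevant predictors is much larger than $\log n$ (Comminges and Dalalyan, 2012).

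Sure independence screening (Fan and Lv, 2008) reduces the dimension by ranking marginal correlations, and Fan et al. (2011) replaced the correlations by marginal nonparametric fits. Feng, Wu and Stefanski (2017) connected screening with smoothing. They let each predictor choose a bandwidth in its own marginal regression, and they discard the predictors that choose infinity. The others enter a multivariate Nadaraya–Watson estimator whose bandwidths are optimized afresh. Their theory covers the screening step, under the assumption that important predictors have strong marginal signals.

Their principle suggests a stronger question. Can marginal information alone determine optimal bandwidths for the *joint* regression, and the accuracy with which that regression can be estimated? Some structure is needed, since a pure interaction has no marginal signal. We answer the question for coordinatewise monotone functions of independent uniform predictors. Such functions may be discontinuous, may depend on every predictor, and may have interactions of every order.

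Suppose that $|\mathrm{Cov}(Y,X_j)|\le w_j$. At accuracy $\varepsilon$, discard the weakest predictors up to total weight $\varepsilon$. Let $r_n(w)$ be the smallest $\varepsilon$ for which

$$\sum_{j\text{ retained}}\varphi(w_j/\varepsilon)\le\log(n\varepsilon^2),\qquad \varphi(u)=(1+u)\log(1+u)-u\log u .$$

Our main result is that, for functions with values in $[0,1]$ and sub-Gaussian errors, the minimax $L^1$ risk lies between two universal multiples of $r_n(w)$. The upper bound holds for every $w$. The lower bound holds if $\sum_jw_j\le1$. It also holds if $\sum_jw_j^2\le1$ and $r_n(w)\le(\log n)^{-1/2}$. The bandwidths are computed from the marginal covariances, and no joint tuning criterion is evaluated.

The closest statistical results concern isotonic regression in a fixed dimension $d$. The $L^1$ rate $n^{-1/(d+2)}$ was obtained by Fokianos et al. (2020), and the squared error rate $n^{-1/d}$ for $d\ge2$, up to logarithms, by Han et al. (2019). Deng and Zhang (2020) proved adaptation to irrelevant variables. The constants in these results depend on $d$. Gamarnik and Gaudio (2019) allow large $p$ under exact sparsity. To our knowledge, matching bounds with constants free of the dimension were not available for general profiles $w$.

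Several ingredients come from learning theory. For a monotone Boolean function, influences equal marginal correlations. This underlies the algorithms of Bshouty and Tamon (1996) and O'Donnell and Servedio (2007), and Kunsch (2019) extended the first of these to noiseless real-valued functions. Bounds on spectral entropy in terms of influences appear in Keller et al. (2012) and Han (2025). Taking the sign of an $L^2$ approximation goes back to Linial et al. (1993). We also use sparse grids (Smolyak, 1963) and minimum distance estimation (Yatracos, 1985). The steps that make our bounds match are binning on the logit scale, approximating the signed square root of a difference of regression functions, and a lower bound in which weak predictors act through rare events.

Section 2 defines the estimators and Section 3 proves the minimax bounds. Section 4 treats estimated covariances and dependent predictors. Section 5 gives examples and a comparison with local averaging, and Section 6 discusses limitations.

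## 2. Method

We observe $n\ge3$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X\in(0,1)^p$ and

$$Y=g(\mathbf X)+\xi .$$

Write $g_j(x)=E(Y\mid X_j=x)$ and $\gamma_j=|\mathrm{Cov}(Y,X_j)|$. A function is *monotone* if each coordinate has a direction in which the function is nondecreasing. The directions need not be known. For $w\in[0,\infty)^p$, let $\mathcal M(w)$ consist of the monotone Borel functions $g:(0,1)^p\to[0,1]$ that satisfy $\gamma_j\le w_j$ for all $j$ under the uniform design. We treat $w$ as given until Section 4.

Put $\eta(u)=u\log(1+1/u)$, so that $\varphi(u)=\log(1+u)+\eta(u)$, and set $\eta(0)=\varphi(0)=0$. The number $\varphi(u)$ is the entropy of a geometric distribution with mean $u$. Both functions are increasing, and $u\varphi'(u)=\eta(u)$. We will use

$$\tfrac23\min(1,u)\le\eta(u)\le1,\qquad \varphi(\lambda u)\ge\varphi(u)+\eta(u)\log\lambda\quad(\lambda\ge1).\tag{1}$$

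Rank the predictors by decreasing $w_j$. Let $A(\varepsilon)$ be the shortest initial segment with $\sum_{j\notin A(\varepsilon)}w_j\le\varepsilon$, and define

$$H_w(\varepsilon)=\sum_{j\in A(\varepsilon)}\varphi(w_j/\varepsilon),\qquad D_w(\varepsilon)=\sum_{j\in A(\varepsilon)}\eta(w_j/\varepsilon),$$

$$r_n(w)=\inf\{\varepsilon>0:H_w(\varepsilon)\le\log(n\varepsilon^2)\}.$$

The function $H_w(\varepsilon)$ is nonincreasing in $\varepsilon$, nondecreasing in $w$, and unchanged when both are multiplied by the same number. Hence $r_n(w)$ is nondecreasing in $w$, and

$$r_n(w)\ge n^{-1/2},\qquad r_n(\lambda w)\le\lambda r_n(w)\quad(\lambda\ge1),\qquad r_{n/2}(w)\le\sqrt2\,r_n(w).\tag{2}$$

**Bandwidths.** Let $\bar r$ be the smallest number in $\{1,1/2,1/4,\ldots\}$ with $H_w(\bar r)\le\log(n\bar r^2)$. If there is none, then $r_n(w)\ge1$ and our upper bounds hold for the estimator zero. Otherwise $\bar r\le2r_n(w)$. Set

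$$\varepsilon=80e^5\bar r,\qquad A=A(\varepsilon),\qquad D=D_w(\varepsilon),\qquad u_j=w_j/\varepsilon .$$

Note that $D\le\min(|A|,\log n)$. The *favored bandwidth* of predictor $j$ is

$$h_j=\varepsilon/w_j\quad(j\in A),\qquad h_j=\infty\quad(j\notin A).\tag{3}$$

The finite value minimizes the marginal criterion $w_jh+\varepsilon\log(1/h)$. The penalty is logarithmic because degrees of freedom multiply across coordinates.

**Kernel.** Let $\mathcal P(h)$ partition $(0,1)$ into the bins

$$\Big\{x:(k-\tfrac12)h\le\log\frac{x}{1-x}<(k+\tfrac12)h\Big\},\qquad k\in\mathbb Z,$$

and let $\mathcal P(\infty)$ be the trivial partition. Then $\mathcal P(h/3)$ refines $\mathcal P(h)$. A *cell* is a product of bins, one from each $\mathcal P(h_j)$.

For $j\in A$ and an integer $b\ge0$, let $h_{j,b}=3^{-b}h_j$ if this number is at most one, and let $h_{j,b}=h_j$ otherwise. Define $k_{j,b}(x,x')=1/|J|$ if $x$ and $x'$ lie in the same bin $J$ of $\mathcal P(h_{j,b})$, and zero otherwise. Set $k_{j,-1}=0$. For a vector $\mathbf b=(b_j)_{j\in A}$ of nonnegative integers, write $|\mathbf b|=\sum_jb_j$. Our kernel is

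$$K(\mathbf x,\mathbf x')=\sum_{|\mathbf b|\le D}\ \prod_{j\in A}(k_{j,b_j}-k_{j,b_j-1})(x_j,x_j').\tag{4}$$

Because the partitions are nested, the summands are the kernels of mutually orthogonal projections $\Delta_{\mathbf b}$ on $L^2((0,1)^p)$. Thus $K$ is the kernel of an orthogonal projection $\Pi$. Denote its range by $V$.

**Estimators.** Let $[\cdot]_0^1$ denote truncation to $[0,1]$. The kernel estimator is

$$\hat g(\mathbf x)=\Big[\frac1n\sum_{i=1}^nY_iK(\mathbf x,\mathbf X_i)\Big]_0^1 .$$

Formula (4) is the sum of the first $\lfloor D\rfloor+1$ coefficients of a product of $|A|$ polynomials. One prediction therefore takes $O(np\log^2n)$ arithmetic operations.

For $L^1$ loss we use a minimum distance estimator. With $\mathrm{sgn}(0)=1$, let $\tilde g$ minimize

$$T(v)=\sup_{f\in V}\Big|\frac1n\sum_{i=1}^nY_i\,\mathrm{sgn}f(\mathbf X_i)-\int v\,\mathrm{sgn}f\Big|$$

over $v\in\mathcal M(w)$, to within $n^{-1/2}$. It can be chosen measurably from a countable $L^1$-dense subset of $\mathcal M(w)$.

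## 3. Theory

The letters $c$ and $C$ denote positive universal constants, with any other dependence shown by subscripts. The norm $\|\cdot\|_q$ is taken with respect to the law of $\mathbf X$.

**Condition 1.** *We have $0\le g\le1$ and $E(e^{\lambda\xi}\mid\mathbf X)\le e^{\lambda^2/2}$ for all real $\lambda$.*

This implies $E(\xi\mid\mathbf X)=0$ and $E(Y^2\mid\mathbf X)\le2$. It covers standard normal errors and binary responses.

**Condition 2.** *The vector $\mathbf X$ is uniform on $(0,1)^p$.*

Independent predictors with known continuous distributions reduce to this case. For $q\in\{1,2\}$, let $R_{n,q}(w)$ be the minimax value of the expected loss $\|\cdot-g\|_q^q$ over $g\in\mathcal M(w)$, under Conditions 1 and 2.

### 3.1. Upper bound

Let $\mathbf X^{j,h}$ be obtained from $\mathbf X$ by redrawing $X_j$ uniformly from its bin in $\mathcal P(h)$. The first lemma shows that one covariance controls the joint smoothing bias in direction $j$ at every bandwidth.

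**Lemma 1.** *Assume Conditions 1 and 2 and let $g$ be monotone. For $0<h\le\infty$,*

$$E|g(\mathbf X)-g(\mathbf X^{j,h})|\le4\gamma_j\min(1,h),$$

*with equality when $h=\infty$.*

*Proof.* Given the old and new values of coordinate $j$, the difference has a sign that does not depend on the other coordinates. The left side therefore equals $E|g_j(X_j)-g_j(X_j^{j,h})|$.

Let $\nu_j$ be the variation measure of the monotone function $g_j$. Since $\mathrm{Cov}(1\{X_j\ge z\},X_j)=z(1-z)/2$,

$$\gamma_j=\frac12\int z(1-z)\,d\nu_j(z).\tag{5}$$

Suppose that $z$ lies in a bin with endpoints $z_0<z_1$. It separates $X_j$ from $X_j^{j,h}$ with probability $2m(z)$, where

$$m(z)=\frac{(z-z_0)(z_1-z)}{z_1-z_0}.$$

The left side is thus $2\int m\,d\nu_j$. Enlarging the bin increases $m(z)$, so $m(z)\le z(1-z)$, with equality for the trivial partition.

Now let $h\le1$. As a function of its logit, $z$ has derivative $z(1-z)$, and the logarithm of this derivative is 1-Lipschitz. Hence $z_1-z_0\le he^hz(1-z)$, and $m(z)\le(z_1-z_0)/4\le hz(1-z)$. Equation (5) completes the proof. □

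Redrawing the coordinates one at a time and applying Jensen's inequality gives, for any set $B$ of predictors,

$$\|g-E(g\mid\mathbf X_B)\|_1\le4\sum_{j\notin B}\gamma_j,\qquad \|g-E(g\mid\text{cell})\|_1\le4\sum_j\gamma_j\min(1,h_j).\tag{6}$$

For $g\in\mathcal M(w)$, the second bound is at most $C(1+D)\varepsilon$. The terms with $\mathbf b\ne0$ in (4) remove the factor $D$.**Lemma 2.** *Under Condition 2, suppose that $f\in L^2$ satisfies $E\{f(\mathbf X)-f(\mathbf X^{j,h})\}^2\le16w_j\min(1,h)$ for all $j$ and $h$. Then $\|f-\Pi f\|_2^2\le48\varepsilon$.*

*Proof.* Averaging $f$ in coordinate $j$ over the bins of $\mathcal P(h)$ incurs squared error at most $8w_j\min(1,h)$. By the Efron–Stein inequality,

$$\|f-E(f\mid\mathbf X_A)\|_2^2\le8\sum_{j\notin A}w_j\le8\varepsilon .$$

The bins shrink to points as $b\to\infty$, so $E(f\mid\mathbf X_A)=\sum_{\mathbf b}\Delta_{\mathbf b}f$. For $j\in A$ and $b\ge0$,

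$$\sum_{\mathbf b:\,b_j>b}\|\Delta_{\mathbf b}f\|_2^2\le8w_j\min(1,h_{j,b})=8\varepsilon\min(u_j,3^{-b}).$$

The sum $\sum_{b\ge0}\min(u,3^{-b})$ equals $3/2$ when $u\ge1$, and is at most $u\log(1/u)+5u/2$ when $u<1$. By (1), it is at most $5\eta(u)$. Summing over $b$ and $j$ gives

$$\sum_{\mathbf b}|\mathbf b|\,\|\Delta_{\mathbf b}f\|_2^2\le40\varepsilon D .$$

The terms with $|\mathbf b|>D$ therefore have total squared norm at most $40\varepsilon$. □

There may be infinitely many cells, but most have very small volume.

**Lemma 3.** *The space $V$ is the orthogonal sum of its restrictions $V_Q$ to the cells $Q$, and*

$$\Gamma:=\sum_Q(|Q|\dim V_Q)^{1/2}\le\sqrt n\,\bar r .$$

*Proof.* Every $\Delta_{\mathbf b}$ commutes with multiplication by a cell indicator, which gives the decomposition.

On a bin of $\mathcal P(h_j)$, the operator with kernel $k_{j,b}-k_{j,b-1}$ has rank at most $3^b$. For $b\ge1$ it vanishes unless $3^{-b}\le u_j$. Using $1\{|\mathbf b|\le D\}\le9^{D-|\mathbf b|}$ and (1), we get

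$$\dim V_Q\le9^D\prod_{j\in A}\{1+\tfrac32\min(1,u_j)\}\le e^{5D}.$$

The logistic density is at most $e^{-|y|}$. Hence bin $k$ of $\mathcal P(h)$ has length at most $\min(1,h)e^{-|k|h/2}$, and

$$\Big(\sum_{J\in\mathcal P(h)}|J|^{1/2}\Big)^2\le\min(1,h)(1+8/h)^2\le1+80/h .$$

Combining these bounds with (1) and $A\subset A(\bar r)$ yields

$$\log\Gamma^2\le\sum_{j\in A}\{\log(1+80u_j)+5\eta(u_j)\}\le\sum_{j\in A}\varphi(80e^5u_j)\le H_w(\bar r)\le\log(n\bar r^2).\qquad\square$$

The upper bound allows the monotone model to be misspecified.

**Theorem 1.** *Assume Conditions 1 and 2. For every $p$, $w$ and $g^*\in\mathcal M(w)$,*

$$E\|\tilde g-g\|_1+E\|\hat g-g\|_2^2\le C\{r_n(w)+\|g-g^*\|_1\}.$$

*Proof.* We begin with $\hat g$. On a cell $Q$, the untruncated estimator is the orthogonal series estimator on $V_Q$. Its mean is $\Pi g$, and its integrated variance is at most $2\dim V_Q/n$. After truncation, the loss on $Q$ is also at most $|Q|$. Therefore

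$$E\int_Q(\hat g-g)^2\le\int_Q(\Pi g-g)^2+(2|Q|\dim V_Q/n)^{1/2}.$$

Since $0\le g^*\le1$, Lemma 1 shows that Lemma 2 applies to $g^*$. Thus $\|g-\Pi g\|_2^2\le96\varepsilon+2\|g-g^*\|_1$. Summing over $Q$ and using Lemma 3 proves the bound for $\hat g$.

For $\tilde g$, put $v=\tilde g-g^*$ and $f=\mathrm{sgn}(v)|v|^{1/2}$. For all real $y$ and $y'$,

$$\big(\mathrm{sgn}(y)|y|^{1/2}-\mathrm{sgn}(y')|y'|^{1/2}\big)^2\le2|y-y'|.$$

Lemma 1, applied to $\tilde g$ and $g^*$, now shows that $f$ satisfies the hypothesis of Lemma 2. Wherever $f$ and $\Pi f$ have different signs, $|v|=f^2\le(f-\Pi f)^2$. Hence

$$\|v\|_1\le\int v\,\mathrm{sgn}(\Pi f)+2\|f-\Pi f\|_2^2\le T(\tilde g)+T(g^*)+96\varepsilon .$$

By the definition of $\tilde g$,

$$T(\tilde g)+T(g^*)\le2T(g)+2\|g-g^*\|_1+n^{-1/2}.$$

It remains to bound $ET(g)$. For a linear space of dimension $N$, the sets $\{f\ge0\}$ have VC dimension at most $N$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

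$$E\sup_f|(P_n-P)(F\,\mathrm{sgn}f)|\le C(N\,EF^2/n)^{1/2}$$

for every square-integrable $F$, where $P_n$ is the empirical measure. Apply this to $V_Q$ with $F=Y1\{\mathbf X\in Q\}$ and sum over the cells. We obtain $ET(g)\le C\Gamma/\sqrt n\le C\bar r$. □

### 3.2. Lower bounds

In this subsection $\varepsilon$ is a free parameter, $u_j=w_j/\varepsilon$, and $w_1\ge w_2\ge\cdots$. Call $j$ *strong* if $u_j\ge2^{-8}$ and *weak* if $0<u_j<2^{-8}$. Define

$$I_j=\begin{cases}\lfloor m_jX_j\rfloor,\quad m_j=\lceil3(1+u_j)\rceil,&j\text{ strong},\\ 1\{X_j>1-16u_j\},&j\text{ weak},\\0,&w_j=0.\end{cases}$$

For strong $j$ we have $m_j\le1027u_j$. Write $\mathbf I=(I_1,\ldots,I_p)$ and $\pi(\mathbf i)=P(\mathbf I=\mathbf i)$.

**Lemma 4.** *Assume Condition 2.*

*(a) With probability at least $3/4$, $\pi(\mathbf I)\le\exp\{-H_w(\varepsilon)\}$.*

*(b) If $g_j$ is a function of $I_j$ whose increments lie in $[0,2\varepsilon/257]$, then $\gamma_j\le w_j$.*

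*Proof.* For (b), use (5). The sum of $z(1-z)$ over the jump points is at most $m_j/4\le257u_j$ for strong $j$, and at most $16u_j$ for weak $j$.

For (a), a strong coordinate contributes $\log m_j\ge\varphi(u_j)$ to $-\log\pi(\mathbf I)$. This proves the claim unless $d=|A(\varepsilon)|$ is a weak index. Suppose that it is.

For weak $j$, put $q_j=16u_j$ and $\ell_j=\log(1/q_j)$. Then $\ell_j\ge\frac12\log(1/u_j)$, so

$$\varphi(u_j)\le2u_j\log(1/u_j)\le q_j\ell_j/4 .$$

The weak coordinates contribute at least $\Sigma=\sum_{j\text{ weak}}I_j\min(\ell_j,\ell_d)$. The minimality of $d$ gives $\sum_{j\ge d}u_j>1$, and hence $E\Sigma\ge16\ell_d$. It follows that

$$\mathrm{Var}(\Sigma)\le\ell_d\,E\Sigma\le(E\Sigma)^2/16 .$$

By Chebyshev's inequality, with probability at least $3/4$,

$$\Sigma\ge\tfrac12E\Sigma\ge\sum_{j\le d,\ j\text{ weak}}\varphi(u_j).\qquad\square$$

We use Assouad's argument with $N(0,1)$ errors, in the following form. Let $g_\theta$ be indexed by arbitrary binary labels $\theta(\mathbf i)$. Suppose that for each $\mathbf i$ in a set $G$, flipping $\theta(\mathbf i)$ changes $g_\theta$ by $\beta$ on $\{\mathbf I=\mathbf i\}$ and nowhere else, and that $n\pi(\mathbf i)\beta^2\le1$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Averaging the two-point bounds over $\theta$ shows that every estimator has worst-case $L^q$ risk, to the power $q$, at least

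$$\tfrac12(\beta/2)^q\,P(\mathbf I\in G).\tag{7}$$

**Theorem 2.** *Suppose that $\sum_jw_j^2\le1$, and put*

$$\tau_n(w)=\max\Big\{(\log n)^{-1/2},\ \frac{1}{\max(1,\sum_jw_j)}\Big\}.$$

*Then*

$$c\min\{r_n(w),\tau_n(w)\}\le R_{n,1}(w)\le Cr_n(w).$$

*In particular, $R_{n,1}(w)\asymp r_n(w)$ with universal constants if $\sum_jw_j\le1$, or if $r_n(w)\le(\log n)^{-1/2}$.*

By Bessel's inequality, the actual covariances always satisfy $\sum_j\gamma_j^2\le1$.

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\varepsilon=\frac12\min\{r_n(w),\tau_n(w)\}$, so that $H_w(\varepsilon)>\log(n\varepsilon^2)$.

We may assume that

$$\sum_{j\text{ weak}}u_j\le3\varepsilon^{-2}.\tag{8}$$

This is immediate if $\varepsilon\sum_jw_j\le1$. Otherwise $\varepsilon^{-2}\ge\log n$, and (8) holds unless the sum exceeds $\log n+2$. In that case, set weak weights to zero until the sum lies in $(\log n+1,\log n+2]$. This shrinks $\mathcal M(w)$. Since $\varphi(u)\ge u$ on $[0,1]$ and $\sum_{j\notin A(\varepsilon)}u_j\le1$, the new weights still satisfy $H_w(\varepsilon)>\log n$.

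By (8) and $\sum_jw_j^2\le1$, the variable $Z=\sum_j(I_j-EI_j)$ has variance at most $C\varepsilon^{-2}$. Choose $\beta=c_0\varepsilon$, with a universal $c_0\le1/257$ so small that $P(\beta|Z|>1/4)\le1/4$. Define

$$g_\theta=\big[\tfrac12+\beta Z+\beta\theta(\mathbf I)\big]_0^1 .$$

Raising one $I_j$ by one increases $g_\theta$ by an amount in $[0,2\beta]$. Lemma 4(b) gives $g_\theta\in\mathcal M(w)$.

Let $G$ consist of the values of $\mathbf I$ with $\beta|Z|\le1/4$ and $\pi(\mathbf I)\le1/(n\varepsilon^2)$. No truncation occurs on $G$, and $P(\mathbf I\in G)\ge1/2$ by Lemma 4(a). Formula (7) gives $R_{n,1}(w)\ge\beta/8$.

Finally, if $\sum_jw_j\le1$, then $H_w(1)=0$ and $r_n(w)\le1=\tau_n(w)$. □

When many predictors matter, the explicit kernel estimator is itself optimal for squared loss.

**Theorem 3.** *Fix $B\ge1$. Suppose that $\sum_jw_j\le1$, $\max_jw_j\ge1/B$, and $r_n(w)\ge\exp(-B\sqrt{\log n})$. For $n\ge n_0(B)$,*

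$$c_B\,r_n(w)\le R_{n,2}(w)\le\sup_{g\in\mathcal M(w)}E\|\hat g-g\|_2^2\le Cr_n(w),$$

*where the supremum also ranges over the error laws in Condition 1.*

*Proof.* Only the first inequality is new. Let $\varepsilon_0=r_n(w)/2$ and $\Lambda=\log(2/\varepsilon_0)$, so that $1\le\Lambda\le B\sqrt{\log n}+2$. For $u\le1/\varepsilon_0$ we have $\log(1+u)\le\Lambda\min(1,u)$, and hence $\varphi(u)\le3\Lambda\eta(u)$. Thus, for large $n$,

$$H_w(\varepsilon_0)\ge\log n-2\Lambda,\qquad D_w(\varepsilon_0)\ge\frac{\log n}{6\Lambda}.$$

By (1), $H_w(\varepsilon_0/\lambda)\ge H_w(\varepsilon_0)+D_w(\varepsilon_0)\log\lambda$. For a sufficiently large $\lambda=\lambda(B)$, the value $\varepsilon=\varepsilon_0/\lambda$ therefore satisfies $H_w(\varepsilon)\ge\log n$ and $\varepsilon\le w_1$.

Construct $\mathbf I$ at this $\varepsilon$, but replace the strong coordinate $I_1$ by $\lfloor MX_1\rfloor$, where $M=\lceil2056/\varepsilon\rceil\ge m_1$. Lemma 4(a) remains valid, and its event does not depend on $I_1$. Define the monotone functions

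$$g_\theta=w_1\,1\Big\{\sum_jI_j+\theta(\mathbf I)\ge M\Big\}.$$

By (5), $\gamma_1\le w_1$. For $j\ge2$, raising $I_j$ by one can change $g_\theta$ for at most two values of $I_1$. The increments of $g_j$ are therefore at most $2/M$, and Lemma 4(b) gives $g_\theta\in\mathcal M(w)$.

Since $E\sum_{j\ge2}I_j\le514/\varepsilon$, we have $P(\sum_{j\ge2}I_j<M)\ge3/4$. The set $G$ of values with $\sum_jI_j=M-1$ and $\pi(\mathbf I)\le1/n$ thus has probability at least $1/(2M)$. Formula (7), with $\beta=w_1$, gives $R_{n,2}(w)\ge w_1^2/(16M)\ge c_Br_n(w)$. □

## 4. Implementation issues and dependent predictors

### 4.1. Data-driven bandwidths

Suppose that $n\ge6$ is even. From the first half of the sample, compute

$$\hat\gamma_j=\Big|\frac2n\sum_{i\le n/2}Y_i\big(X_{ij}-\tfrac12\big)\Big|,\qquad \delta_n=\Big\{\frac{2\log(2np)}n\Big\}^{1/2}.$$

Set $\hat S=\{j:\hat\gamma_j>2\delta_n\}$ and $\hat w_j=2\hat\gamma_j1\{j\in\hat S\}$. Apply Section 2 to the second half of the sample with the weights $\hat w$.

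Let $\iota_j=\|g-E(g\mid\mathbf X_{-j})\|_1$ be the total effect of predictor $j$, including all its interactions. Put $S=\{j:\iota_j>0\}$.

**Theorem 4.** *Assume Conditions 1 and 2, and let $g$ be monotone.*

*(a) The data-driven estimators satisfy*

$$E\|\tilde g-g\|_1+E\|\hat g-g\|_2^2\le C\Big\{r_n(\gamma)+\sum_j\min(\gamma_j,\delta_n)\Big\}.$$

*(b) If $\log p\le n^\alpha$, $0<\alpha<1$ and $0<\kappa<(1-\alpha)/2$, the left side is at most $C_{\alpha,\kappa}\{r_n(\gamma)+n^{-\kappa}\}$.*

*(c) If $\min_{j\in S}\iota_j>12\delta_n$, then $P(\hat S=S)\ge1-1/n$, whatever the size of $S$.*

*Proof.* By Condition 1 and Hoeffding's lemma, the centered version of $Y(X_j-1/2)$ has moment generating function at most $e^{\lambda^2/4}$. Hence

$$\max_j|\hat\gamma_j-\gamma_j|\le\delta_n\tag{9}$$

with probability at least $1-1/n$. On this event, $\gamma_j\le\hat w_j\le4\gamma_j$ for $j\in\hat S$, and $\gamma_j\le3\delta_n$ for $j\notin\hat S$.

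Condition on the first half of the sample. The function $g^*=E(g\mid\mathbf X_{\hat S})$ belongs to $\mathcal M(\hat w)$, and (6) gives $\|g-g^*\|_1\le12\sum_j\min(\gamma_j,\delta_n)$. Theorem 1 and (2) prove (a).

For (b), take $\varepsilon=\max\{2r_n(\gamma),n^{-\kappa}\}$. The losses are bounded, so we may assume that $\varepsilon\le1$ and that $n$ is large. Then $\log(\varepsilon/\delta_n)\ge c_{\alpha,\kappa}\log n$. Since $\eta$ is increasing,

$$\varphi(\gamma_j/\varepsilon)\ge\varepsilon^{-1}\min(\gamma_j,\delta_n)\log(\varepsilon/\delta_n).$$

Sum over $A(\varepsilon)$ and use $H_\gamma(\varepsilon)\le\log n$. This gives

$$\sum_j\min(\gamma_j,\delta_n)\le\varepsilon+\frac{\varepsilon\log n}{\log(\varepsilon/\delta_n)}\le C_{\alpha,\kappa}\,\varepsilon .$$

For (c), (6) gives $\iota_j\le4\gamma_j$, while $\gamma_j=0$ outside $S$. Now use (9). □

### 4.2. Positive dependence

**Condition 3.** *Each $X_j$ is uniform, and $g$ is nondecreasing in every coordinate. For every $j$ and every set $B$ not containing $j$, the conditional distribution function $F(x_j\mid\mathbf x_B)$ has a version that is continuous in $x_j$ and nonincreasing in $\mathbf x_B$.*

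Such designs are called conditionally increasing. They include the autoregressive Gaussian copulas with nonnegative correlation used by Feng et al. (2017). For any order of the predictors, the variables $U_j=F(X_j\mid\mathbf X_{<j})$ are independent and uniform. Graham and Grimmett (2006) used the same sequential construction to study influences of binary variables.

**Theorem 5.** *Assume Conditions 1 and 3.*

*(a) For every set $B$, $\|g-E(g\mid\mathbf X_B)\|_1\le8\sum_{j\notin B}\gamma_j$. With probability at least $1-1/n$, the set $\hat S$ contains every predictor with $\iota_j>24\delta_n$.*

*(b) If the law of $\mathbf X$ is known, the estimators of Section 4.1 computed from $(\mathbf U_i,Y_i)$ satisfy Theorem 4(a) and (b), with $\gamma_j=\mathrm{Cov}(Y,X_j)$.*

*Proof.* The conditional quantile functions are nondecreasing in all their arguments. Hence $\mathbf X$ and $g(\mathbf X)$ are nondecreasing functions of $\mathbf U$. For the same reason,

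$$m(\mathbf x_{<j},x_j)=E(g\mid\mathbf X_{<j}=\mathbf x_{<j},X_j=x_j)$$

has a nondecreasing version. Placing $j$ first in the order shows that $g_j$ is nondecreasing.

Put $M=m(\mathbf X_{<j},X_j)$, $M_0=m(\mathbf X_{<j},1/2)$ and $s=\mathrm{sgn}(X_j-1/2)$. Since $U_j$ is independent of $M_0$,

$$0\le\mathrm{Cov}(Y,U_j)=E\{(M-M_0)(U_j-\tfrac12)\}\le\tfrac12E|M-M_0|=\tfrac12E\{(M-M_0)s\}.$$

Both $M_0$ and $s$ are nondecreasing functions of $\mathbf U$, and $Es=0$. Harris's inequality gives $E(M_0s)\ge0$. Also, by (5),

$$E(Ms)=E\{g_j(X_j)s\}=\int\min(z,1-z)\,d\nu_j(z)\le4\gamma_j .$$

Thus $\mathrm{Cov}(Y,U_j)\le2\gamma_j$. Part (b) follows from Theorem 4 and (2). For (a), place $B$ first in the order and apply (6) in the coordinates $\mathbf U$. In particular $\iota_j\le8\gamma_j$. The proof of (9) did not use independence of the predictors, so the screening claim follows. □

## 5. Examples and comparison with local averaging

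In the following examples $p\ge n$, $n$ is large, and $\sum_jw_j\le1$. Theorem 2 therefore identifies $r_n(w)$ as the minimax $L^1$ rate.

**Example 1.** *Let $w_j=j^{-a}/\zeta(a)$ for a fixed $a>1$. Then $r_n(w)\asymp(\log n)^{-a}$.*

Indeed, $H_w(\varepsilon)\le\varepsilon^{-1/a}\int_0^\infty\varphi(x^{-a})\,dx$, and the integral is finite. Conversely, each $j$ with $w_j>\varepsilon$ contributes at least one to $H_w(\varepsilon)$.

**Example 2.** *Let $w_j=2^{-j}$. Then $r_n(w)\asymp\exp\{-\sqrt{2(\log2)\log n}\}$.*

With $L=\log(1/\varepsilon)$, summation gives $H_w(\varepsilon)=L^2/(2\log2)+O(L)$ for $1\le L\le\log n$. In both examples Theorem 3 applies, so $\hat g$ attains the minimax rate for squared loss.

**Example 3.** *Let $w_j=1/s$ for $j\le s$, and zero otherwise. For fixed $s$, $r_n(w)\asymp n^{-1/(s+2)}$. Uniformly over $\log n\le s\le n$,*

$$r_n(w)\asymp\frac{\log(es/\log n)}{\log n}.$$

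Here $H_w(\varepsilon)=s\log\{1/(s\varepsilon)\}+O(s)$ for $\varepsilon<1/s$, and $H_w(\varepsilon)>s$ in that range. For $1/s\le\varepsilon\le1/2$, we have $H_w(\varepsilon)\asymp\varepsilon^{-1}\log(es\varepsilon)$. The risk tends to zero whenever $s=n^{o(1)}$.

The kernel (4) takes negative values, and we now show that this matters. Call $\sum_iW_i(\mathbf x)Y_i$ a *marginally tuned local average* if $W_i\ge0$, $\sum_iW_i\le1$, and the weights depend only on $\mathbf x$, the design points, $w$, and the true functions $g_1,\ldots,g_p$. This includes screening followed by Nadaraya–Watson smoothing with a nonnegative kernel, when both steps are tuned using exact marginal information.

**Theorem 6.** *Assume Conditions 1 and 2, and let $q\in\{1,2\}$.*

*(a) Averaging the responses within each cell defined by (3), with value zero on empty cells, has expected loss $\|\cdot-g\|_q^q$ at most $C(1+D)r_n(w)$ on $\mathcal M(w)$.*

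*(b) In Example 1, the smallest worst-case risk among marginally tuned local averages has order $(\log n)^{1-a}$.*

*Proof.* For (a), the bias is bounded by (6). Given that a cell $Q$ contains $N_Q$ observations, its estimated mean has mean squared error at most $4/(N_Q+1)$. Moreover, $E\{1/(N_Q+1)\}\le\min\{1,1/(n|Q|)\}$. The stochastic error is therefore at most $C\sum_Q(|Q|/n)^{1/2}$ in either loss, and Lemma 3 applies. Since $D\le\log n$, this also proves the upper bound in (b).

For the lower bound, set

$$k=\lceil2/(a-1)\rceil+1,\qquad L=\lceil64\log n\rceil,\qquad m=\lceil L^{a-1}\rceil,\qquad\beta=w_k .$$

Let $Z(\mathbf x)=\sum_{j\le k}\lfloor mx_j\rfloor$. The set $\{Z=m-1\}$ has volume at most $1/m$. It consists of at least $m^{k-1}/(k-1)!$ boxes of volume $m^{-k}$, and this number exceeds $L$ for large $n$. Discarding at most half of the boxes, divide the rest into sets $G_1,\ldots,G_L$ of equal volume. Their union has volume at least $c_a/m$.

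Write $s_l(\mathbf x)=\mathrm{sgn}(x_{L+l}-1/2)$. For a permutation $\sigma$ of $\{1,\ldots,L\}$, define

$$g_\sigma=\beta\,1\{Z\ge m\}+\beta\sum_{l=1}^L1_{G_l}\frac{1+s_{\sigma(l)}}2 .$$

These functions are nondecreasing, and their marginal regressions do not depend on $\sigma$. We have $\gamma_j\le\beta\le w_j$ for $j\le k$, and $\gamma_{L+l}\le\beta/(mL)\le w_{2L}$. Thus $g_\sigma\in\mathcal M(w)$, and the weights $W_i$ are the same for every $\sigma$.

Fix $\mathbf x\in G_l$. Let $\bar s=L^{-1}\sum_vs_v(\mathbf x)$, and put

$$t_v=s_v(\mathbf x)-\bar s,\qquad\rho(\mathbf x')=\frac1L\sum_{v=1}^Lt_vs_v(\mathbf x').$$

Take $\sigma$ uniformly at random. Since $\sum_vt_v=0$,

$$E_\sigma\{t_{\sigma(l)}g_\sigma(\mathbf x')\}=\begin{cases}\beta\rho(\mathbf x')/2,&\mathbf x'\in G_l,\\-\beta\rho(\mathbf x')/\{2(L-1)\},&\mathbf x'\in G_{l'},\ l'\ne l,\\0,&\text{otherwise}.\end{cases}$$

Also $\rho(\mathbf x)=1-\bar s^2$ and $\sum_vt_v^2\le L$. Now let $\mathbf x$ be uniform on $G_l$. By Hoeffding's inequality, the event

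$$|\bar s|\le\tfrac14,\qquad\max_{i\le n}|\rho(\mathbf X_i)|\le\tfrac14$$

has probability at least $1-2(n+1)e^{-L/32}\ge1/2$. On this event,

$$E_\sigma\Big[t_{\sigma(l)}\Big\{g_\sigma(\mathbf x)-\sum_iW_i(\mathbf x)g_\sigma(\mathbf X_i)\Big\}\Big]\ge\frac\beta2\Big(\frac{15}{16}-\frac14\Big)\ge\frac\beta4 .$$

Because $|t_v|\le2$, the absolute conditional bias, averaged over $\sigma$, is at least $\beta/8$. By Jensen's inequality, the errors $\xi_i$ can only increase the risk. Integrating over $\bigcup_lG_l$ gives an average risk of at least $c_a/m\asymp(\log n)^{1-a}$. □

In Example 1, accuracy $\varepsilon$ thus requires $\log n\asymp\varepsilon^{-1/(a-1)}$ for marginally tuned local averages. The estimators of Section 2 need only $\log n\asymp\varepsilon^{-1/a}$.

## 6. Discussion

For monotone regression with independent uniform predictors, the covariances used in ordinary screening also supply the bandwidths for the joint fit. Under the conditions of Theorem 2, they determine the minimax $L^1$ risk up to constants that do not depend on the dimension.

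Several questions remain. We do not know whether the $L^1$ rate can always be attained in polynomial time. Theorem 6(a) does so when $D$ is bounded, and otherwise loses at most a factor of order $\log n$. The bounds in Theorem 2 need not match when $r_n(w)$ is much larger than $\tau_n(w)$. Under dependence, our estimation result requires the design law, although the screening guarantee does not. Theorem 6(b) does not cover weights tuned jointly on the responses. Finally, the constants were chosen to simplify the proofs, and we have not studied numerical performance.
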